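# Condorcet Winners in Vote Streams: A Space Threshold at a Three-Quarters Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream of $n$ rankings of $m$ candidates is promised to contain a candidate who beats every rival in at least a $q$ fraction of the votes. How much memory does it take to find this candidate in one pass? We show that the answer drops at $q=3/4$. For every fixed $q\in(1/2,3/4)$ it is $\Theta(m\log m)$ bits, while for every fixed $q>3/4$ it is $O(m(\log\log m)^2)$. For narrow majorities $q=1/2+\varepsilon$ with $\varepsilon\ge1/\operatorname{polylog}m$, it is $\Theta(\varepsilon^{-2}m\log m)$.

It follows that finding an $\varepsilon$-winner under any Condorcet consistent rule takes $\Omega(m\log m)$ bits for every fixed $\varepsilon<1/4$, and that the constant $1/4$ cannot be raised. We count the memory carried from one vote to the next, take $n$ to be known and sufficiently large, and omit an additive $O(\log n)$ from the upper bounds.

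## 1 Introduction

Voting rules disagree about close elections, but many of them agree on one principle: a candidate who wins every head-to-head contest should be elected. Maximin, Copeland, Kemeny, Schulze and ranked pairs all have this property, called *Condorcet consistency*. A lower bound for finding such a candidate applies to all of these rules at once.

Bhattacharyya and Dey [1] introduced approximate winner determination in the data stream model. The votes arrive in arbitrary order, and the algorithm must name an *$\varepsilon$-winner*, a candidate who wins after some change of at most $\varepsilon n$ votes. By storing a sample of the votes, they solve the problem for maximin in $O(\varepsilon^{-2}m\log^2m+\log\log n)$ bits. For $m\ge1/\varepsilon$ they also prove a lower bound of $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$. Their argument plants a Condorcet winner with a comfortable lead, so it covers every Condorcet consistent rule.

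We ask how far this universal lower bound can be raised. This amounts to determining the space needed to find a Condorcet winner whose majority over each rival is promised to be at least $q$. We call this problem $q$-CONDORCET.

### 1.1 Our Contributions

Table 1 lists our bounds.

| Promised majority $q$ | Upper bound | Lower bound |
|---|---|---|
| fixed, $\frac34<q<1$ | $O(m(\log\log m)^2)$ [Theorem 1] | $\Omega(m)$ [Observation 3] |
| fixed, $\frac12<q<\frac34$ | $O(m\log m)$ [Theorem 2] | $\Omega(m\log m)$ [Theorem 3] |
| $\frac12+\varepsilon$, with $(\log m)^{-A}\le\varepsilon\le10^{-5}$ | $O(\varepsilon^{-2}m\log m)$ [Theorem 2] | $\Omega(\varepsilon^{-2}m\log m)$ [Theorem 4] |
| $\frac12+\varepsilon$, with $m^{-c}\le\varepsilon\le10^{-5}$ | $O(\varepsilon^{-2}m\log m)$ [Theorem 2] | $\Omega\big(\frac{m\log m}{\varepsilon^2\log(1/\varepsilon)}\big)$ [Theorem 4] |

*Table 1. Space complexity of $q$-CONDORCET. Here $A$ is any constant and $c>0$ is an absolute constant. The upper bounds assume that $n$ is known and omit $O(\log n)$. The lower bounds hold for large $m$ and $n\ge40(q-\frac12)^{-2}\ln m$.*

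The main result is Theorem 3, the $\Omega(m\log m)$ bound for all fixed $q<3/4$. It cannot be proved by cutting the stream between two players, as the reductions for approximate winners in [1] do. Once $q>2/3$, two players can solve the problem with $m$ bits (Observation 2).

The algorithms show that Theorem 3 is optimal both in its order of growth and in the constant $3/4$. The algorithm of Theorem 1 is elementary. That of Theorem 2 uses codebooks obtained by the probabilistic method, and we make no claim about its running time or scratch space. Corollary 1 translates the bounds to $\varepsilon$-winners.

### 1.2 Related Work

#### 1.2.1 Social Choice

The closest work after [1] is by Bhattacharyya, Dey and Woodruff [2]. They estimate maximin scores to within $\varepsilon n$ in $O(\varepsilon^{-2}m\log^2m+\log\log n)$ bits, and report a lower bound of $\Omega(m(\varepsilon^{-2}+\log m))$. That bound concerns the *value* of the best score in an unrestricted election. It does not address the promise problem or other Condorcet consistent rules.

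Conitzer and Sandholm [3] study the communication complexity of exact winners. Committee elections in streams are treated in [4], and distributed monitoring of winners in [5].

#### 1.2.2 Streaming

The proof of Theorem 3 combines two familiar hard instances. One is a pair of numbers that first differ at a random bit, used for GREATER-THAN [7, 8]. The other is a single element shared by many players, used for set disjointness [9, 10].

Alon and Klartag [6] show that recording all inner products of $m$ unit vectors to within $\varepsilon\ge m^{-0.49}$ takes $\Theta(\varepsilon^{-2}m\log m)$ bits. Theorem 4 also encodes inner products, but it must extract the information from elections that have a clear winner.

Our algorithms use iterative reweighting as in Chazelle and Welzl [11], and multilevel sampling as in Giles [12]. The elimination in Lemma 2 was suggested by randomized Gaussian elimination [13]. Iterated logarithms arise from repeated filtering in a similar way in [14].

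### 1.3 Technical Overview

**Upper Bounds.** If $q>3/4$, the winner is also a clear Condorcet winner of each half of the stream. Coarse information about the first half leaves only about $m/\log^2m$ contenders, and we can afford to store their rankings in a sample of the second half. For smaller $q$, we replace each sampled vote by a partial vote that has a short description. Reweighting ensures that no pair of candidates is left undecided too often.

**Lower Bounds.** For Theorem 3, we divide the first half of the stream among many players. Each player groups the candidates into random blocks. Her votes tie candidates from different blocks and are unanimous inside a block. One hidden pair shares a block for every player, always in the same order. The second half of the stream ranks this pair on top and splits evenly between its members.

The better member of the pair then loses about a quarter of the votes to each rival. It loses them to its partner in the second half, and to everyone else in the first. We show that short messages neither locate the pair nor reveal its order.

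For Theorem 4, Alice gives each candidate $\Theta(\varepsilon^{-2})$ random sets of opponents, nearly all of whom it beats narrowly. Bob promotes one candidate together with $K-1$ decoys from one of its sets. The $K$ candidates look alike to him, so learning the winner gives him $\log K$ bits.

## 2 Preliminaries

Logarithms are binary, $\log^{(r)}$ is the $r$-fold iterated logarithm, and $z_+=\max\{z,0\}$.

### 2.1 Voting and Voting Rules

A vote $\sigma$ is a linear order $\succ$ on the candidate set $[m]$, where $m\ge2$. For $x\ne y$, put $\chi_\sigma(x,y)=1$ if $x\succ y$ and $\chi_\sigma(x,y)=-1$ otherwise. Let $N(x,y)$ be the number of votes with $x\succ y$.

A candidate $w$ is the *Condorcet winner* if $N(w,y)>n/2$ for all $y\ne w$. A rule is *Condorcet consistent* if this candidate, when there is one, is its only winner. The *Condorcet rule* is the Condorcet consistent rule under which all candidates win in every other election.

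### 2.2 Model of Input Data

The algorithm knows $m$, $n$ and $q$, reads the votes once, and may toss coins. Its *space* is the largest number of bits that it carries from one vote to the next, on any input.

With $O(\log n+\log h)$ bits it can draw $h$ votes with replacement from a segment of known length. When $h'$ draws and $n'$ votes remain, it takes the current vote $\operatorname{Bin}(h',1/n')$ times.

### 2.3 Communication Complexity

In our protocols the players speak once each, in order, and see all earlier messages. An algorithm with space $s$ gives such a protocol with $s$-bit messages: each player feeds in her votes and announces the memory. When the input is drawn from a fixed distribution, we may fix the coins and assume that the protocol is deterministic.

### 2.4 Concentration Bounds

We use the usual Chernoff and Hoeffding bounds, and two standard maximal inequalities. If at most $2^s$ random variables $W_i$ satisfy $\mathbb Ee^{W_i}\le1$, then Jensen's inequality gives
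$$\mathbb E\max_iW_i\le s\ln2.\tag{1}$$
If each of at most $2^s$ variables $V_i$ is a sum of $h$ martingale differences of absolute value at most $c$, then (1) and Hoeffding's lemma give
$$\mathbb E\max_iV_i\le c\sqrt{2hs\ln2}.\tag{2}$$

### 2.5 Problem Definition

**Definition 1** ($q$-CONDORCET). Let $q>1/2$. Given a stream in which some candidate $w$ has $N(w,y)\ge qn$ for all $y\ne w$, output $w$ with probability at least $2/3$.

We require the same success probability when finding an $\varepsilon$-winner.

**Observation 1.** (a) If $q>\frac12+\varepsilon$, an algorithm that finds $\varepsilon$-winners for some Condorcet consistent rule solves $q$-CONDORCET.

(b) For even $n$, an algorithm for $(\frac12+\varepsilon)$-CONDORCET finds $\varepsilon$-winners for the Condorcet rule.

*Proof.* (a) The promised candidate remains the Condorcet winner after any $\varepsilon n$ changes.

(b) It suffices to show that every candidate is an $\varepsilon$-winner when the promise fails. This is clear if there is no Condorcet winner. Otherwise the Condorcet winner $w$ has $N(w,y)<(\frac12+\varepsilon)n$ for some $y$. Move $w$ to the bottom in votes with $w\succ y$, one vote at a time, until $w$ first ties with someone. This takes fewer than $\varepsilon n$ changes. Nobody beats $w$ at that point, so there is no Condorcet winner. ∎

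## 3 Upper Bounds

### 3.1 Majorities above three quarters

**Lemma 1.** Fix $\eta,\delta>0$ and let $K\ge2$. Consider a stream of known length over $a$ candidates, in which $w$ beats each rival in at least a $\frac12+\eta$ fraction of the votes. With $O(a\log^2K+\log n)$ bits, one can find a set of at most $1+a/K$ candidates that contains $w$ with probability at least $1-\delta$.

*Proof.* Let $B=\lceil2K^2/\eta\rceil$ and sample $h=\lceil2\eta^{-2}\ln(4K/\delta)\rceil$ votes. Cut each sampled vote into consecutive groups of size $\lceil a/B\rceil$, the last possibly smaller. Store only the group number of each candidate, which takes $O(ah\log B)$ bits.

Say that $y$ *threatens* $x$ if $y$ is in a strictly better group in at least $(1-\eta)h/2$ samples. Keep the candidates who are threatened by at most $a/(4K)$ others. A given rival threatens $w$ with probability at most $e^{-\eta^2h/2}\le\delta/(4K)$. By Markov's inequality, $w$ is kept with probability at least $1-\delta$.

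If neither member of a pair threatens the other, they share a group in more than $\eta h$ samples. In each sample at most $a^2/(2B)$ pairs share a group, so there are at most $a^2/(2B\eta)\le a^2/(4K^2)$ such pairs. The number $\ell$ of candidates kept therefore satisfies
$$\binom\ell2\le\frac{\ell a}{4K}+\frac{a^2}{4K^2},$$
which forces $\ell\le1+a/K$. ∎

**Theorem 1.** Fix an integer $r\ge2$ and $q>1-\frac1{2r}$. Then $q$-CONDORCET can be solved in $O(m(\log^{(r)}m)^2+\log n)$ bits. In particular, $O(m(\log\log m)^2+\log n)$ bits suffice for every fixed $q>3/4$.

*Proof.* We may assume that $m$ is large. Treat each vote as $r$ consecutive copies, and divide the resulting stream into $r$ parts of $n$ votes. In any part, a rival beats the winner in at most an $r(1-q)<\frac12$ fraction of the votes.

Apply Lemma 1 to the parts in turn with $\delta=1/(3r)$. Each application is restricted to the survivors of the previous one, who are recorded in $m$ bits. Use $K_i=(\log^{(r-i)}m)^2$ in part $i<r$, and $K_r=2m$ in the last part. At most one candidate survives, and with probability at least $2/3$ the winner does.

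Apart from counters, the first part costs $O(m(\log^{(r)}m)^2)$ bits. Since $\log^2K_{i+1}=O(K_i)$, part $i+1$ costs $O((1+m/K_i)K_i)=O(m)$ bits. ∎

### 3.2 Arbitrary majorities

A *partial vote* is an antisymmetric function from ordered pairs of candidates to $\{-1,0,1\}$. A pair with value $0$ is *blank*. The partial vote is *consistent* with $\sigma$ if it equals $\chi_\sigma$ on all other pairs.

**Lemma 2.** Let $0<\eta\le\frac12$, and put nonnegative weights of total $1$ on the unordered pairs. There is a family of $2^{O(m\log(1/\eta))}$ partial votes such that every vote is consistent with a member whose blank pairs weigh at most $\eta$.

*Proof.* We first encode a vote $\sigma$ using randomness shared with the decoder. Let $V_m=[m]$ and let $\omega_m$ be the given weights. For $i=m,\dots,2$, do the following.

1. Choose $x_i\in V_i$ of least weighted degree $g_i$ under $\omega_i$, breaking ties by name. Put $V_{i-1}=V_i\setminus\{x_i\}$.
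2. If $g_i>0$, draw $k_i=\lfloor8m^3/(\eta i^3)\rfloor$ independent candidates from the distribution $\omega_i(x_i,\cdot)/g_i$. The *pivots* are the nearest sample above $x_i$ in $\sigma$ and the nearest sample below it. Record their indices, using $0$ for a missing pivot.
3. Obtain $\omega_{i-1}$ by deleting $x_i$ and then, for each $y\in V_{i-1}$ and each pivot $p\ne y$, adding $\omega_i(x_i,y)$ to the weight of $\{p,y\}$.

The decoder replays this process from the record. It then handles $i=2,\dots,m$ in order. It declares $y\succ x_i$ if $y\in V_{i-1}$ is the upper pivot or has been declared above that pivot, and it treats the lower pivot symmetrically. All declarations are true, and the remaining pairs are left blank.

Step $i$ raises the total weight by at most $g_i$, hence by a factor of at most $1+2/i$. So $\omega_i$ has total at most $\prod_{j=i+1}^m(1+2/j)\le(m/i)^2$, and $g_i\le2m^2/i^3$.

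Let $\gamma_i$ be the $\omega_i$-weight of the pairs $\{x_i,y\}$ with $y$ strictly between the pivots, where a missing pivot imposes no constraint. Among $k_i+1$ independent samples, at most two are the unique nearest sample on their side of $x_i$. By symmetry,
$$\mathbb E\gamma_i\le\frac2{k_i+1}\cdot\frac{2m^2}{i^3}\le\frac\eta{2m}.$$

If $\{x_i,y\}$ is blank and $y$ is not between the pivots, then $\{p,y\}$ is blank for some pivot $p$, and that pair received the weight of $\{x_i,y\}$. The blank weight under $\omega_i$ is thus at most $\gamma_i$ plus the blank weight under $\omega_{i-1}$. Hence the blank weight under $\omega_m$ has mean at most $\eta/2$, and it is at most $\eta$ with probability at least $1/2$.

For a fixed random string, the number of records is at most
$$\prod_i(k_i+1)^2\le(9/\eta)^{2m}(m^m/m!)^6\le(9e^3/\eta)^{2m}.$$
Since $m!\,2^{-m^2}<1$, some list of $m^2$ random strings contains a successful one for every $\sigma$. Take all partial votes decoded with these strings. ∎

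**Lemma 3.** For $0<\eta\le\frac12$, a deterministic one-pass algorithm can store a consistent partial vote for each input vote in $O(m\log(1/\eta))$ bits, so that after $h$ votes every pair has been blank at most $2\eta h+2\log m$ times.

*Proof.* Fix a family as in Lemma 2 for every weighting. Give a pair weight $2^z$ if it has been blank $z$ times so far. Store the index of a suitable member of the family for these weights, normalized. The weights can be recomputed from the earlier indices, so all partial votes can be recovered. Each vote multiplies the total weight by at most $1+\eta$, and hence $2^z\le m^2(1+\eta)^h$. ∎

**Theorem 2.** For $1/m\le\varepsilon\le1/2$, the problem $(\frac12+\varepsilon)$-CONDORCET can be solved while carrying $O(\varepsilon^{-2}m\log m+\log n)$ bits between votes.

*Proof.* Let $\theta=2^{-J}$ be the largest power of two not exceeding $\varepsilon/5$. Put $\Lambda=\lceil10\ln m\rceil$ and $h=\Lambda/\theta^2$, so that $\sqrt{h\Lambda}=2^J\Lambda=\theta h$.

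Let $A_0$ be a sample of $h$ votes. For $j<J$, give each $i\in A_j$ an independent uniform sign $s_{ji}$, and let $A_{j+1}$ consist of the samples with sign $-1$. For each $j\le J$, feed $A_j$ to its own copy of Lemma 3 with $\eta=16^{-j-1}$. This produces partial votes $b_{ji}$, and we store the signs alongside them.

Abort if some $|A_j|$ exceeds $2^{1-j}h$, which has probability at most $e^{-\Lambda}$ for each $j$. The stored data then occupy $\sum_jO(2^{-j}hm(j+1))=O(hm)$ bits.

Fix an ordered pair, and let $\chi_i$ be its value in sample $i$. Telescoping gives
$$\sum_{i\in A_0}\chi_i=\sum_{j<J}2^j\sum_{i\in A_j}s_{ji}\chi_i+2^J\sum_{i\in A_J}\chi_i.$$
Estimate this sum by substituting $b_{ji}$ for $\chi_i$ in the sum over $A_j$. By Lemma 3, the pair is blank at most $16^{-j}h+\Lambda$ times at level $j$. These blanks are determined by $A_j$, so they are independent of the signs $s_{ji}$. By Hoeffding's bound, except with probability $2Je^{-\Lambda}$, the error is at most
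$$\sum_{j<J}2^j\sqrt{2\Lambda(16^{-j}h+\Lambda)}+2^J(16^{-J}h+\Lambda)\le7\theta h.$$

For the winner $w$ and a pair $(w,y)$, the true sum is at least $2\varepsilon h-\sqrt2\,\theta h>7\theta h$, except with probability $e^{-\Lambda}$. Since $J\le\log(10m)$, a union bound shows that with probability at least $2/3$ we do not abort and all estimates for $w$ are positive. By antisymmetry no other candidate has only positive estimates, so we can output $w$. ∎

## 4 Lower Bounds

### 4.1 Communication Complexity

Let $m$ be large, and put $b=\lceil\frac23\log m\rceil$ and $L=\lfloor\frac16\log m\rfloor$. A *labeling* $a$ gives each candidate $x$ a string $(a_1(x),\dots,a_{b+L}(x))$ of signs.

For distinct candidates $w,x$, define a distribution $\mathcal D_{w,x}$ on labelings as follows. Choose $j$ uniformly from $\{b,\dots,b+L-1\}$. Then choose a uniform labeling subject to two conditions: the labels of $w$ and $x$ agree in the first $j$ places, and $a_{j+1}(w)=1$, $a_{j+1}(x)=-1$.

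**Definition 2** (HIDDEN-DUEL$_k$). An ordered pair $(w,x)$ of distinct candidates is chosen uniformly. Given this pair, $k$ players receive independent labelings from $\mathcal D_{w,x}$ and speak in turn. A referee sees their messages and the unordered pair $\{w,x\}$, and must output $w$.

For a function $F$ on ordered pairs of distinct candidates, write $\langle F\rangle$ for its average, and put
$$F^\top(w,x)=F(x,w),\qquad\deg_F(w)=\frac1{m-1}\sum_{x\ne w}F(w,x).$$
Products and minima of such functions are taken pointwise.

Let $E_j(w,x)$ equal $2^j$ if the two labels agree in the first $j$ places, and $0$ otherwise. The density of $\mathcal D_{w,x}$ with respect to the uniform distribution is
$$Z(w,x)=\frac1L\sum_{j=b}^{b+L-1}E_j(w,x)\big(1+a_{j+1}(w)\big)\big(1-a_{j+1}(x)\big).$$
It splits into symmetric and antisymmetric parts as $Z=U+\Delta$, where
$$U(w,x)=\frac1L\sum_jE_j(w,x)\big(1-a_{j+1}(w)a_{j+1}(x)\big),$$
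$$\Delta(w,x)=\frac1L\sum_jE_j(w,x)\big(a_{j+1}(w)-a_{j+1}(x)\big).$$

We will track a symmetric function $G$ that lies below the likelihood ratio of the messages sent so far. Its symmetry means that it accounts for both orders of a pair equally. Bounds on its values and degrees mean that it favors no small set of pairs or of candidates. The next lemma shows that one short message destroys little of its mass.

**Lemma 4.** Let $G$ be a fixed symmetric function with $0\le G\le m^{1/12}$ and $\deg_G\le1$, and let $T>1$. Let $a$ be a uniform labeling, let $M$ be an $s$-bit function of $a$, and put $r_M=\mathbb E[Z\mid M]$. There are symmetric functions $G_M$, depending on $a$ only through $M$, such that $\deg_{G_M}\le1$,
$$0\le G_M\le G\cdot\min\{r_M,r_M^\top,T\},$$
and
$$\mathbb E\langle G_M\rangle\ge\langle G\rangle-5\sqrt{\frac s{Lm}}-\frac{2s/m+1}{\ln T}-16m^{-1/24}.$$

*Proof.* Put $\zeta=2m^{-1/24}$, and let $V$ be $U$ or one of the $E_j$. Given the label of $w$, the variables $V(w,x)$ for $x\ne w$ are independent, have mean $1$, and lie in $[0,2m^{5/6}]$. So $\deg_{GV}(w)$ has mean at most $1$ and variance at most $2m^{11/12}/(m-1)\le\zeta^2$. Hence
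$$\mathbb E(\deg_{GV}(w)-1)_+\le\zeta.\tag{3}$$

Let $u_M=\mathbb E[U\mid M]$, $d_M=\mathbb E[\Delta\mid M]$ and $H=G\cdot\min\{r_M,r_M^\top,T\}$. Since $\min\{r_M,r_M^\top\}=u_M-|d_M|\ge0$, we have
$$Gu_M\ \ge\ H\ \ge\ Gu_M-G|d_M|-Gu_M\mathbf 1[u_M>T].\tag{4}$$
Also $\mathbb E\langle Gu_M\rangle=\langle G\rangle\le1$. We bound the two subtracted terms and then restore the degree bound.

*Step 1: the message says little about order.* Let $F_M=G\cdot\operatorname{sign}(d_M)$, with $\operatorname{sign}(0)=0$. Then $\mathbb E\langle G|d_M|\rangle=\mathbb E\langle F_M\Delta\rangle$. Each of the at most $2^s$ values $F$ of $F_M$ is antisymmetric and satisfies $|F|\le G$. For such an $F$,
$$\langle F\Delta\rangle=\frac2{Lm}\sum_j\sum_wa_{j+1}(w)\deg_{FE_j}(w),\qquad|\deg_{FE_j}(w)|\le\deg_{GE_j}(w).$$

Remove the terms with $\deg_{GE_j}(w)>2$. For $z>2$ we have $z\le2(z-1)$. So by (3), the removed terms are dominated by a random variable that does not depend on $F$ and has mean at most $4\zeta$.

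In the remaining sum, the coefficient of $a_{j+1}(w)$ has absolute value at most $4/(Lm)$ and depends only on the first $j$ places of the labels. Exposing the signs place by place shows that, for fixed $F$, this is a sum of $Lm$ martingale differences. By (2),
$$\mathbb E\langle G|d_M|\rangle\le5\sqrt{s/(Lm)}+4\zeta.\tag{5}$$

*Step 2: large ratios carry little mass.* Now let $F_M=G\cdot\mathbf 1[u_M>T]$. The quantity to be bounded is $\mathbb E\langle F_Mu_M\rangle=\mathbb E\langle F_MU\rangle$, and we have $\mathbb E\langle F_M\rangle\le1/T$.

For a fixed value $F$ of $F_M$, which is symmetric, define
$$Y_w^F=\frac1{m-1}\sum_{x<w}F(w,x)U(w,x),\qquad S_F=\sum_w\min\{Y_w^F,1\}.$$
Since $\langle FU\rangle=\frac2m\sum_wY_w^F$ and $Y_w^F\le\deg_{GU}(w)$,
$$\langle FU\rangle\le\frac2mS_F+\frac2m\sum_w(\deg_{GU}(w)-1)_+.$$

This time expose the labels candidate by candidate. Given the earlier labels, $Y_w^F$ has mean $\frac1{m-1}\sum_{x<w}F(w,x)$. These means are constants, and they sum to $m\langle F\rangle/2$. The inequality $T^z\le1+Tz$ for $z\in[0,1]$ therefore gives
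$$\mathbb E\exp\big(S_F\ln T-Tm\langle F\rangle/2\big)\le1.$$
Applying (1) to the exponents yields $\mathbb E[S_{F_M}]\ln T\le s\ln2+m/2$. Together with (3),
$$\mathbb E\langle Gu_M\mathbf 1[u_M>T]\rangle\le\frac{2s/m+1}{\ln T}+2\zeta.\tag{6}$$

*Step 3: restoring the degrees.* Define
$$G_M(w,x)=\frac{H(w,x)}{\max\{1,\deg_H(w),\deg_H(x)\}}.$$
This function is symmetric, is at most $H$, and has degrees at most $1$. Charging the decrease on each pair to an endpoint of larger degree gives
$$\langle H-G_M\rangle\le\frac2m\sum_w(\deg_H(w)-1)_+.$$
By (4), $\deg_H(w)\le\mathbb E[\deg_{GU}(w)\mid M]$. Jensen's inequality and (3) now give $\mathbb E\langle H-G_M\rangle\le2\zeta$. Combining this with (4), (5) and (6) proves the lemma. ∎

**Lemma 5.** There is an absolute constant $c>0$ such that, for every $k$ and all $m\ge m_0(k)$, a protocol for HIDDEN-DUEL$_k$ with error at most $0.4$ and $s$-bit messages has $s\ge c\,m\log m/k^2$.

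*Proof.* Take the protocol to be deterministic. Let $\mathbb P_0$ and $\mathbb E_0$ refer to running it on independent uniform labelings. Given the earlier messages, the message of player $i$ is a function of her own labeling. Let $r_i$ be the corresponding ratio from Lemma 4, and put $R=r_1\cdots r_k$. The labelings are independent given the hidden pair, so a transcript $\pi$ has probability $\mathbb P_0(\pi)R(w,x)$ when that pair is $(w,x)$.

For each transcript and each unordered pair, the referee is wrong on at least one of the two orders. His error is therefore at least $\frac12\mathbb E_0\langle\min\{R,R^\top\}\rangle$.

Put $T=m^{1/(12k)}$ and $G_0=1$. Given the first $i-1$ messages, apply Lemma 4 to $G_{i-1}$ and the $i$th message to obtain $G_i$. The hypotheses continue to hold because $G_i\le T^i\le m^{1/12}$. At the end $G_k\le\min\{R,R^\top\}$, and so
$$0.8\ge\mathbb E_0\langle G_k\rangle\ge1-5k\sqrt{\frac s{Lm}}-\frac{12k^2(2s/m+1)}{\ln m}-16km^{-1/24}.$$
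This is false if $s<c\,m\log m/k^2$ with $c$ small and $m\ge m_0(k)$. ∎

Our second problem will be used for narrow majorities. Let $\Gamma=[Q]^I$ for a finite index set $I$. Let $X$ be a set of candidates, each with a publicly known *type* in $\Gamma$, such that all types occur equally often. We write $x_i$ for coordinate $i$ of the type of $x$.

**Definition 3** (LINEUP$_{t,K}$). Alice receives independent uniform strings $\beta^{x,j}\in\Gamma$ for $x\in X$ and $j\in[t]$. Bob's input is generated as follows.

1. Choose $w\in X$ and $j\in[t]$ uniformly, and put $\beta=\beta^{w,j}$.
2. Form the box $B=\prod_{i\in I}\{w_i,\beta_i\}$.
3. Draw $K-1$ *decoys* independently and uniformly from the candidates with type in $B$.
4. Insert $w$ among them at a uniform position $J\in[K]$.

Bob receives only the resulting list $\mathcal L$, and must output $J$.

**Lemma 6.** A one-way protocol that solves LINEUP$_{t,K}$ with probability at least $1/2$ sends at least $|X|\,t\,(\frac12\log K-1)$ bits.

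*Proof.* Each type in $B$ produces the box $B$ with exactly one $\beta$. So, given $B$, the candidate $w$ has the same distribution as a decoy. Hence $J$ is independent of $\mathcal L$.

Let $M$ be the $s$-bit message. By Fano's inequality and data processing,
$$\tfrac12\log K-1\le I(J;M\mid\mathcal L)\le I(J,\mathcal L;M)\le I(w,j,\beta;M).$$
Since $(w,j)$ is independent of Alice's input, the last quantity is the average of $I(\beta^{x,j};M)$ over all $x$ and $j$. Her strings are independent, so this average is at most $s/(|X|t)$. ∎

### 4.2 Reductions

#### 4.2.1 Constant majorities

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For every $q\in(\frac12,\frac34)$, and all $m$ and $n$ sufficiently large in terms of $q$, any one-pass algorithm for $q$-CONDORCET uses at least $c(\frac34-q)^2m\log m$ bits.

*Proof.* Let $k=\lceil1/(3-4q)\rceil$, suppose that $n\ge8k^2$, and put $h=\lfloor n/(4k)\rfloor$. We reduce from HIDDEN-DUEL$_k$.

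Each player groups the candidates into *blocks* according to the first $b$ places of their labels. She orders each block by decreasing lexicographic order of the labels, breaking ties by name. She casts $h$ votes that list the blocks in one order and $h$ votes that list them in the opposite order. The order inside each block is the same in all her votes.

The referee casts the remaining $n-2kh$ votes. He puts the two members of $\{w,x\}$ in the top two positions and alternates their order, starting with the smaller name. He then reports the output of the algorithm.

Every player has $w$ and $x$ in the same block, with $w$ first. Only the referee ever ranks $x$ above $w$, so
$$N(x,w)\le\Big\lceil\frac{n-2kh}2\Big\rceil\le\frac n4+k+1\le\frac n4+\frac n{4k}.$$

Any other candidate $y$ shares the block of $w$ with probability $2^{-b}$, independently for each player. Except with probability $mk^22^{-2b}\le k^2m^{-1/3}$, no such $y$ does so for two players. A player who separates $y$ from $w$ ranks $y$ higher exactly $h$ times, and the referee never does. Therefore
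$$N(y,w)\le(k+1)h\le\frac n4+\frac n{4k}.$$

Since $\frac14+\frac1{4k}\le1-q$, the promise holds with winner $w$. The protocol thus errs with probability at most $\frac13+k^2m^{-1/3}$, which is at most $0.4$ for large $m$. Lemma 5 and $k\le2/(3-4q)$ complete the proof. ∎

The next observation explains why the proof needs more than two players.

**Observation 2.** Let $q>2/3$. If the votes are divided between Alice and Bob, one message of $m$ bits solves $q$-CONDORCET.

*Proof.* Each party marks the candidates who lose at most $(1-q)n$ of that party's votes to every rival. Both mark the winner $w$. Any other candidate loses at least $qn>2(1-q)n$ votes to $w$ in total, so it is not marked by both. Alice sends her marks. ∎

**Observation 3.** For fixed $q<1$ and large $n$, the problem $q$-CONDORCET needs $\Omega(m)$ bits.

*Proof.* Suppose that a constant number of players hold subsets of $[m]$ that are either pairwise disjoint, or disjoint apart from one element common to all. Distinguishing these cases with error $1/3$ takes $\Omega(m)$ bits [9, 10].

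Take $k+1$ players, where $k=\lceil2/(1-q)\rceil$. The first $k$ share the $n$ votes as evenly as possible, and each ranks her own set on top. A common element loses at most $\lceil n/k\rceil\le(1-q)n$ votes to each rival, so the algorithm finds it. Players $k$ and $k+1$ accept if the output belongs to both their sets, which never happens in the disjoint case. ∎

#### 4.2.2 Narrow majorities

For a distribution $\mu$ on votes, write $d_\mu(x,y)=\mathbb E_{\sigma\sim\mu}\chi_\sigma(x,y)$.

**Lemma 7.** Given vectors $u_x,v_x$ of Euclidean norm at most $1$ for $x\in[m]$, there is a distribution $\mu$ such that, for all $x\ne y$,
$$d_\mu(x,y)=\frac{u_x\cdot v_y-u_y\cdot v_x}{16}.$$

*Proof.* Grothendieck's constant is less than $2$ [15]. In dual form, this says that there are jointly distributed random signs $A_x,B_y$ with $\mathbb E[A_xB_y]=u_x\cdot v_y/2$ for all $x,y$.

Build a vote from two groups, named $+1$ and $-1$ and placed in random order. Each group has three tiers. Independently make each candidate *active* or *passive* with equal probability. A passive $x$ joins the middle tier of group $B_x$. An active $x$ picks a uniform group $g$, and joins its top tier if $A_x=g$ and its bottom tier otherwise. Order each tier uniformly at random.

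Pairs in different groups contribute $0$ to $d_\mu(x,y)$, and so do pairs of passive candidates. Two active candidates in group $g$ contribute $g(A_x-A_y)/2$, which averages to $0$ over $g$. With probability $1/8$, $x$ is active, $y$ is passive and they share a group, and then $\chi_\sigma(x,y)=A_xB_y$. The reverse case gives $-A_yB_x$. ∎

Now take $\Gamma=[Q]^{[p]\times[\ell]}$. For $\beta\in\Gamma$, define
$$\psi_\beta=\bigotimes_{h=1}^p\ell^{-1/2}\big(\mathbf 1[\beta_{hi}=z]-1/Q\big)_{i\in[\ell],\,z\in[Q]}.$$
These vectors have norm at most $1$, and their average over $\beta$ is zero. Their inner products are
$$\psi_\beta\cdot\psi_\gamma=\xi_1\cdots\xi_p,\qquad\xi_h=\frac1\ell\sum_{i=1}^\ell\big(\mathbf 1[\beta_{hi}=\gamma_{hi}]-1/Q\big).$$

**Lemma 8.** Suppose that either (i) $p=1$ and $t\le Q$, or (ii) $p\ge2$, $Q=2$ and $t\le\ell^{p-1}$. Fix $\gamma\in\Gamma$, and let $S$ be the sum of $\psi_\beta\cdot\psi_\gamma$ over at most $t$ independent uniform strings $\beta$. For $0<\alpha\le1$,
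$$\Pr[|S|>\alpha/4]\le2e^{-\alpha^2\ell/64}.$$

*Proof.* We show that $\mathbb Ee^{\lambda\ell S}\le e^{\lambda^2\ell}$ for $|\lambda|\le1$. The choices $\lambda=\pm\alpha/8$ then give the lemma.

For one string, the factors $\xi_h$ are independent and lie in $[-1,1]$. From $e^\lambda-1-\lambda\le\lambda^2$ we get $\mathbb Ee^{\lambda\ell\xi_1}\le e^{\lambda^2\ell/Q}$. This settles case (i).

In case (ii), $2\ell\xi_h$ is a sum of $\ell$ independent uniform signs. So $\mathbb E\xi_h^2\le1/\ell$, and comparison with Gaussian moments gives $\mathbb Ee^{\ell\xi_h^2}\le\sqrt2$. Condition on $\xi_2,\dots,\xi_p$, and then use $e^{\rho z}\le1+\rho(e^z-1)$ for $\rho\in[0,1]$:
$$\mathbb Ee^{\lambda\ell\xi_1\cdots\xi_p}\le\mathbb Ee^{\lambda^2\ell\xi_2^2\cdots\xi_p^2}\le1+\lambda^2\,\mathbb E[\xi_3^2\cdots\xi_p^2]\,\big(\mathbb Ee^{\ell\xi_2^2}-1\big)\le1+\lambda^2\ell^{2-p}.$$
A product of at most $\ell^{p-1}$ such factors is at most $e^{\lambda^2\ell}$. ∎

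**Theorem 4.** Let $\varepsilon\le10^{-5}$ and $n\ge40\varepsilon^{-2}\ln m$. Any one-pass algorithm for $(\frac12+\varepsilon)$-CONDORCET uses

(a) $\Omega\big(\varepsilon^{-2}m\log m/\log(1/\varepsilon)\big)$ bits, if $\varepsilon\ge m^{-c}$ for a suitable absolute constant $c>0$;

(b) $\Omega_A(\varepsilon^{-2}m\log m)$ bits, if $\varepsilon\ge(\log m)^{-A}$ and $m$ is sufficiently large in terms of $A$.

*Proof.* Put
$$\alpha=8^{-p},\qquad t=\Big\lfloor\Big(\frac\alpha{2000\varepsilon}\Big)^2\Big\rfloor,\qquad K=\lfloor e^{\alpha^2\ell/128}\rfloor.$$
Suppose that $t\ge1$, $Q\ge2$ and $Q^{p\ell}\le m$, that Lemma 8 applies, and that $\ell$ is at least a sufficiently large constant $\ell_0(p)$. We first prove a lower bound of $\Omega_p(mt\ell)$, and then choose the parameters.

Assign types evenly to a set $X$ of at least $m/2$ candidates, and consider LINEUP$_{t,K}$. For $x\in X$, let $v_x$ be the vector $\psi$ of its type. Alice puts
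$$u_x=\frac1{10\sqrt t}\sum_{j=1}^t\psi_{\beta^{x,j}},$$
except that she replaces this vector by $0$ if its norm exceeds $1$. Candidates outside $X$ get zero vectors. Let $\mu$ be the distribution from Lemma 7. Bob's distribution $\nu$ ranks the candidates on his list first, in uniformly random order.

Alice casts $\lfloor n/2\rfloor$ votes and Bob casts the rest. By Hoeffding's bound and a union bound over pairs, each can choose votes whose average of $\chi$ is within $\varepsilon/2$ of $d_\mu$, respectively $d_\nu$, on every pair. The average over the whole stream is then within $\varepsilon$ of $(d_\mu+d_\nu)/2$. So the promise holds with winner $w$ whenever
$$d_\mu(w,y)+d_\nu(w,y)\ge6\varepsilon\quad\text{for all }y\ne w.\tag{7}$$
For a candidate $y$ outside Bob's list, the left side is at least $7/8$.

The vector $u_w$ has mean squared norm at most $1/100$ before replacement, so it is replaced with probability at most $1/100$. For a decoy $y$, we need three further events.

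- We have $y\ne w$, except with probability $(3/4)^\ell$.
- The events $y_{hi}=\beta_{hi}$ are independent, each with probability $\frac12+\frac1{2Q}$. Every factor of $\psi_\beta\cdot v_y$ thus has mean at least $1/4$. By Hoeffding's bound, $\psi_\beta\cdot v_y\ge\alpha$ except with probability $pe^{-\ell/32}$.
- Given $w,j,\beta$ and $y\ne w$, Alice's other strings are independent and uniform. By Lemma 8, both $\sum_{j'\ne j}\psi_{\beta^{w,j'}}\cdot v_y$ and $\sum_{j'}\psi_{\beta^{y,j'}}\cdot v_w$ are at most $\alpha/4$ in absolute value, except with probability $4e^{-\alpha^2\ell/64}$.

For $\ell\ge\ell_0(p)$, a union bound shows that with probability at least $3/4$, the vector $u_w$ is kept and these events hold for all decoys. In that case every decoy has $d_\nu(w,y)=0$ and
$$d_\mu(w,y)\ge\frac{\alpha-\alpha/4-\alpha/4}{160\sqrt t}\ge6\varepsilon,$$
so (7) holds. Bob outputs the position of the reported winner in his list, and is right with probability at least $\frac34\cdot\frac23=\frac12$. Lemma 6 gives the bound $\Omega_p(mt\ell)$.

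For (a), take $p=1$, $Q=t$ and $\ell=\lfloor\log m/\log t\rfloor$. Then $2\le t\le\varepsilon^{-2}$, and $\ell\ge\ell_0(1)$ if $c$ is small enough.

For (b), take $p=\lceil2A\rceil+2$, $Q=2$ and $\ell=\lfloor(\log m)/p\rfloor$. For large $m$ we have $t\le(\log m)^{2A}\le\ell^{p-1}$, as required. If these choices give $t=0$, then $\varepsilon$ is bounded below in terms of $A$, and (b) follows from (a). ∎

**Corollary 1.** Fix $A,\gamma>0$. Let $m$ be sufficiently large, let $(\log m)^{-A}\le\varepsilon\le\frac14-\gamma$, and let $n\ge40\varepsilon^{-2}\ln m$. For every Condorcet consistent rule, finding an $\varepsilon$-winner in one pass takes $\Omega(\varepsilon^{-2}m\log m)$ bits.

For the Condorcet rule and even $n$, this bound is attained up to an additive $O(\log n)$. For the same rule, even $n$ and every fixed $\varepsilon\in(\frac14,\frac12)$, $O(m(\log\log m)^2+\log n)$ bits suffice.

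*Proof.* For the lower bound, use Observation 1(a) together with Theorem 4(b) at $q=\frac12+2\varepsilon$ if $2\varepsilon\le10^{-5}$, and with Theorem 3 at $q=\frac34-\frac\gamma2$ otherwise. The upper bounds follow from Observation 1(b) and Theorems 1 and 2. ∎

## 5 Conclusions and Future Work

We have determined the memory that Condorcet consistency alone forces on a streaming algorithm, for $\varepsilon$ between $1/\operatorname{polylog}m$ and any constant below $1/4$. Beyond $1/4$, this cost falls by nearly a logarithmic factor.

Several cases remain open. We do not know the complexity at $q=3/4$ itself. Above $3/4$, our bounds differ by the square of an iterated logarithm, and the values $q=5/6,7/8,\dots$ in Theorem 1 may or may not be further thresholds. For polynomially small $\varepsilon$, a factor of $\log(1/\varepsilon)$ separates Theorems 2 and 4. It would also be useful to attain the space bound of Theorem 2 with fast updates.
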